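\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Indecisive Units in the Multi-Score Regression Discontinuity Design: A Threshold at Half of the Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-score regression discontinuity design (MRD) assigns treatment by a Boolean combination of $k$ cutoff criteria. \citet{schwarz2025} identify the complier effect at the cutoff after excluding indecisive units, which follow a nonconstant rule other than the assigned one or its negation. We study how far this exclusion can be relaxed before estimation deteriorates. We admit noncompliers who apply unknown rules to at most $d<k$ of the criteria. We assume bounded outcomes, response types independent of the scores, a complier share bounded away from zero, and H\"older smoothness of order $s$ in the maximum norm. The critical value is $d=k/2$. If $d\le(\frac12-\eta)k$ and the assignment rule is an AND/OR formula that uses each score once, the minimax risk is of order $n^{-s/(2s+k)}$ with constants free of $n$ and $k$, just as it is without indecisive units. If $d\ge(\frac12+\eta)k$, $k$ is large and the rule is a pure AND or OR, the minimax risk is larger by a factor exponential in $k$, until it reaches constant order. For these two rules, the sample size needed for a fixed small error jumps from $e^{\Theta(k)}$ to $e^{\Theta(k^2)}$, although the effect remains identified. Up to a factor $k$ in the risk, the lower bound persists when all units follow monotone rules.
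\end{abstract}

\noindent\textbf{Keywords:} Causal Inference, Regression Discontinuity, Multi-Score RDD, Noncompliance, Minimax Lower Bounds, Boolean Rules

\section{Introduction}
Decisions on rework, credit or eligibility are often prescribed by a checklist. Each item compares a score with a cutoff, and a Boolean rule combines the answers. Whoever implements the rule may look at only some of the items, and the analyst rarely knows which ones.

\citet{schwarz2025} provide a language for such settings. Besides compliers, alwaystakers, nevertakers and defiers, they distinguish \emph{indecisive} units, whose treatment reacts to the scores in some other way. Their Theorems 1 and 2 identify the complier effect at the cutoff under their Assumption 4, which says that no unit is indecisive. The assumption fails as soon as one operator follows a nonconstant proper subrule.

This paper asks how much of the assumption can be given up. We let each noncomplier consult at most $d$ of the $k$ criteria and combine them arbitrarily. For AND/OR formulas that use every score once, the complier effect stays identified for all $d<k$, by a difference-in-differences argument. Identification therefore suggests that almost all of the assumption is dispensable. We show that estimation tells a different story.

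We work with bounded outcomes, types independent of the scores, a fixed lower bound on the complier share, and H\"older smoothness of order $s$ in the maximum norm. Write $\eps_n=n^{-s/(2s+k)}$ and $\Delta=d-k/2$. Our main result is a lower bound for the AND-rule and the OR-rule. Once $\Delta$ exceeds a constant multiple of $\sqrt k\log k$, every estimator has worst-case risk at least
\[
c\,\min\Big\{1,\ \exp\Big(\frac{c\,\Delta^2}{k\log(k/\Delta)}\Big)\,\eps_n\Big\}.
\]
This holds even if 99 percent of the units comply. We complement it with an estimator for every AND/OR formula that uses each score once. Its risk is at most $C_\eta\eps_n$ if $d\le(\frac12-\eta)k$, and at most $Ck^{2\lceil s\rceil}\exp(50\max(\Delta,0)^2/k)\,\eps_n$ in general. The order $\eps_n$ cannot be improved even if there are no indecisive units and all categories are revealed. Thus any fixed fraction of the scores below one half can be conceded to indecisive units at the price of a constant, and one half is the best possible fraction for this class of rules.

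Section 2 discusses earlier work. Section 3 sets up the model and derives the bounds. Section 4 concludes, and Appendix A proves the lemmas.

\section{Related Literature}
Identification in RDD by continuity goes back to \citet{hahn2001}, and the multi-score version to \citet{papay2011}. \citet{choi2018} allow each score to have a partial effect and remove these effects by a local difference in differences. \citet{choi2023} give conditions under which the fuzzy version is a complier effect. Our estimator is assembled from their differences.

The cutoff indicators act as $k$ binary instruments. For discrete instruments, \citet{goff2024b} characterizes the groups of response types whose effects are identified without restrictions on outcomes. Our monotone types satisfy the vector monotonicity of \citet{goff2024a}.

On the estimation side, $\eps_n$ is the classical pointwise rate of \citet{stone1980}. \citet{imbens2019} compute minimax linear weights for multivariate designs, and \citet{cattaneo2025} develop local polynomial theory for sharp and fuzzy boundary designs, including corners. In these works the number of scores is fixed.

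The closest mathematical precedents concern Boolean functions. \citet{servedio2012} and \citet{bogdanov2019} study how large the coefficients must be when AND is approximated by functions of few variables. Truncating a Fourier expansion just above degree $k/2$ is a familiar device, used for example by \citet{vandam1998}. The same threshold appears in lossy population recovery. There the unbiased estimator has bounded weights when at most half of the coordinates are erased \citep{dvir2012}, and \citet{polyanskiy2017} prove a phase transition at that point. In those problems the coefficients are constants. Here they are smooth functions of the scores, and the approximation must be exact outside a set of very small volume.

To our knowledge, no earlier result describes how the risk in MRD depends jointly on the number of scores and on the behavior of noncompliers. Our two new tools are the multiscale approximation in Lemma \ref{lem:approx} and the nested bandwidths in Lemma \ref{lem:kernel}. We combine them with the two-point method \citep[Chapter 2]{tsybakov2009} and with bias reduction by extrapolation \citep{schucany1977}.

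\section{Limits of Effect Estimation in Multi-score RDD}
We first describe the problem informally and fix the model. We then derive the lower bound, construct the estimator, and compare the two.

\subsection{Problem description}
The $k$ criteria divide the score space into $2^k$ orthants. Without indecisive units and defiers, it suffices to compare one treated and one untreated orthant. With indecisive units, this comparison also picks up their effects. An alternating sum over the $2^m$ orthants obtained by flipping $m$ criteria removes every unit that ignores one of them. Each of its terms, however, carries a smoothing bias.

Two calculations point to $k/2$. If the $m$ criteria are drawn at random, a unit that consults $d$ criteria survives with probability at most $(d/k)^m$, and $2^m(d/k)^m$ decays exactly when $d<k/2$. Conversely, the AND-rule is the average of all $2^k$ parity functions, and most of them involve about $k/2$ criteria. For larger $d$, noncompliers can thus imitate compliers up to a small error.

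Neither calculation is a proof. The first leaves a bias that does not vanish with the sample size unless $m>d$. The second leaves an error that a large sample would detect. Most of the work below goes into removing these two remainders.

\subsection{Setup}
Let $T$ be a cutoff rule with cutoff zero that depends on exactly $k\ge2$ scores. We write $X$ for these scores, denoted by $X^T$ in \citet{schwarz2025}, and consider units with $X\in Q=[-1,1]^k$. Let $U$ be the uniform law on $Q$, let $[k]=\{1,\dots,k\}$, and let $z(x)=(\ind[x_j>0])_{j\in[k]}$. We regard $T$ as a function on $\{0,1\}^k$. For any such function $f$ we abbreviate $f(z(x))$ to $f(x)$.

\begin{definition}
A rule is \emph{read-once} if it is a single indicator, a negated indicator, or of the form $T_1\land T_2$ or $T_1\lor T_2$ with read-once rules $T_1,T_2$ on disjoint sets of scores.
\end{definition}
These are the rules that can be reduced to single scores by the decompositions in \citet[Section 3.6]{schwarz2025}.

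Fix $s>0$, and put $q=\lceil s\rceil$ and $\ell=q-1$. Vectors carry the maximum norm, and derivatives carry the induced operator norm. For a function $\mu$ on $Q$, let
\[
\|\mu\|_s=\max\Big\{\max_{0\le j\le\ell}\sup_x\|\nabla^j\mu(x)\|,\ \sup_{x\ne x'}\frac{\|\nabla^\ell\mu(x)-\nabla^\ell\mu(x')\|}{\|x-x'\|^{s-\ell}}\Big\}.
\]
For a smooth function on $\Rn^k$, let $|\mu|_q=\max_{0\le j\le q}\sup_x\|\nabla^j\mu(x)\|$. Both norms are submultiplicative up to a factor depending only on $s$. With a constant of the same kind,
\begin{equation}\label{eq:scale}
\|\mu(\cdot/H)\|_s\le C\,|\mu|_q\,H^{-s}\qquad(0<H\le1).
\end{equation}

\subsection{Unit Categorization}
The implemented treatment $D$ is a cutoff rule with cutoff zero that may involve further, unobserved scores. Fixing a unit's values of these scores leaves a \emph{type} $F:\{0,1\}^k\to\{0,1\}$ with $D=F(X)$. In the terminology of \citet[Definition 3]{schwarz2025}, the unit is a complier, alwaystaker, nevertaker or defier if $F$ equals $T$, $1$, $0$ or $1-T$, respectively. Otherwise it is indecisive. Every distribution of types arises in this way: add one score per type, let exactly one of them be positive, and let it select the rule.

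\begin{definition}
For $0\le d<k$, let $\F_d$ be the set of types that depend on at most $d$ of the $k$ indicators.
\end{definition}
The class $\F_0$ consists of alwaystakers and nevertakers. For $d\ge1$ we add indecisive units, and different units may consult different criteria. No $\F_d$ contains $T$ or $1-T$.

\paragraph{Example (Tolerance rules)}
An operator inspects the criteria in a set $R$ and treats if at most $r$ of them fail. Call this type $f_{R,r}$. It is monotone, that is, nondecreasing in each indicator, and it belongs to $\F_d$ if $|R|\le d$.

\medskip
Fix $\pi\in(0,1)$ and $M\ge1$. The following two conditions are quantitative, type-level versions of Assumptions 2 and 3 of \citet{schwarz2025}.

\begin{assumption}\label{as:types}
The type $F$ is independent of $X$, takes values in $\{T\}\cup\F_d$, and satisfies $\Pr(F=T)\ge\pi$.
\end{assumption}

\begin{assumption}\label{as:smooth}
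The outcome is $Y=Y(D)$ with $Y(0),Y(1)\in[0,1]$. The score $X$ has a density $\varphi$ with respect to $U$, where $\|\varphi\|_s\le M$ and $\varphi(0)\ge1/M$. For every type $f$ that occurs and $t\in\{0,1\}$, the function $\mu_{f,t}(x)=\E(Y(t)\mid X=x,F=f)$ satisfies $\|\mu_{f,t}\|_s\le M$.
\end{assumption}

We observe $n$ independent copies of $(X,D,Y)$. The target is the complier effect at the cutoff, $\tau=\mu_{T,1}(0)-\mu_{T,0}(0)$. Its minimax risk is
\[
\risk_n(T,d)=\inf_{\hat\tau}\sup\E|\hat\tau-\tau|,
\]
where the supremum runs over all populations satisfying both assumptions. We write $\risk_n^\uparrow(T,d)$ if noncompliers are also required to be monotone. Throughout, $\eps_n=n^{-s/(2s+k)}$ and $\Delta=d-k/2$. Positive constants $c,C$ may change from line to line and depend only on $(s,M,\pi)$. In particular, they do not depend on $n$, $k$, $d$ or $T$.

\subsection{Lower Bounds}
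The complier effect is hard to estimate if $T$ can be reproduced by noncomplier types with smooth coefficients, except on a small set. We measure smallness through
\[
\Lambda(x)=\sum_{j=1}^k\max\{0,\log(1/|x_j|)\},
\]
which is large only if $x$ is very close to the coordinate hyperplanes.

\begin{lemma}\label{lem:test}
Let $y\ge0$ and $W\ge1$, and let $\mathcal G\subset\F_d$ contain the type $1$. Suppose that smooth functions $e_f$ on $\Rn^k$ satisfy $\sum_{f\in\mathcal G}|e_f|_q\le W$. Suppose also that $g=T-\sum_{f\in\mathcal G}e_ff$ satisfies $|g|\le1$ and vanishes wherever $\Lambda<ky$. Then the minimax risk over populations with types in $\{T\}\cup\mathcal G$ is at least
\[
\frac cW\min\{1,e^{cy}\eps_n\}.
\]
If all $e_f$ are zero, the bound also holds for estimators that observe the types.
\end{lemma}

Taking $\mathcal G=\{1\}$, $e_1=0$, $W=1$ and $y=0$ gives a benchmark.

\begin{prop}\label{prop:bench}
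For every $T$, $d$ and $n$, one has $\risk_n(T,d)\ge c\,\eps_n$. This remains true if the type of every unit is observed.
\end{prop}

Now let $T=z_1\land\dots\land z_k$ and $d>k/2$. Put $\sigma_j=2z_j-1$ and $\chi_S=\prod_{j\in S}\sigma_j$, so that $T=2^{-k}\sum_{S\subset[k]}\chi_S$. The terms with $|S|>d$ are not available to noncompliers. However, $\sigma_j$ is a smooth function of $x_j$ away from zero, so a criterion whose score is far from its cutoff can be moved into the coefficient. Doing this at several scales removes the unavailable terms outside a very small set.

\begin{lemma}\label{lem:approx}
Let $T$ be the AND-rule and let $k/2<d<k$. Put $L=\lceil\log_2(2k/\Delta)\rceil$ and $y=\Delta^2/(20qLk)$, and suppose that $y\ge\log k$. Then there are smooth functions $c_R$ on $\Rn^k$, for $|R|\le d$, with $|c_R|_q\le C2^{-k}$ and the following property. The function $g=T-\sum_{|R|\le d}c_R\chi_R$ satisfies $|g|\le1$ and vanishes wherever $\Lambda\le ky$.
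\end{lemma}

It remains to express $\chi_R$ through types. One has
\[
\chi_R=2\cdot\frac{1+\chi_R}{2}-1
\qquad\text{and}\qquad
\chi_R=2\sum_{r=0}^{|R|-1}(-1)^rf_{R,r}+(-1)^{|R|}f_{R,|R|}.
\]
To check the second identity, note that at a point with $a$ failures in $R$ its right side telescopes to $(-1)^a$. The absolute coefficients sum to at most $3$ and $2k$, respectively. Hence Lemma \ref{lem:test} applies with $W=C$ to $\F_d$, and with $W=Ck$ to its monotone members.

Since $k/\Delta>2$, we have $L\le5\log(k/\Delta)$. Thus $y\ge G/(100q)$, where
\[
G=\frac{\Delta^2}{k\log(k/\Delta)}.
\]
Finally, replace $X$ by $-X$ and $D$ by $1-D$, and exchange the potential outcomes. This turns the AND-rule into the OR-rule and $\tau$ into $-\tau$, and it preserves $\F_d$, monotonicity and both assumptions. We have proved the following.

\begin{theorem}\label{thm:lower}
Let $T$ be the AND or the OR of $k$ indicators, and let $k/2<d<k$ be such that $G\ge100\lceil s\rceil\log k$. Then for every $n\ge1$,
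\[
\risk_n(T,d)\ge c\min\{1,e^{cG}\eps_n\}
\qquad\text{and}\qquad
\risk_n^\uparrow(T,d)\ge\frac ck\min\{1,e^{cG}\eps_n\}.
\]
\end{theorem}
In the monotone case, the hard populations for the AND-rule have uniform scores and binary outcomes, and every noncomplier follows a tolerance rule.

\subsection{Effect Estimation}
We now show that no such loss occurs below the threshold. For $N\subset[k]$ and $a\in\{0,1\}^{[k]\setminus N}$, define the cross-difference
\[
\partial_{N,a}f=\sum_{u\in\{0,1\}^N}(-1)^{|N|-|u|}f(u,a).
\]
It vanishes if $f(\cdot,a)$ ignores a coordinate in $N$. The first step splits a cross-difference of order $d+1$ into pieces, only one of which sees the compliers.

\begin{lemma}\label{lem:tele}
Let $T$ be read-once, let $(j_1,\dots,j_k)$ be an ordering of $[k]$, and put $N_m=\{j_1,\dots,j_m\}$. There are functionals $V_0=\pm\partial_{N_1,a_0}$ and $V_m=\pm\partial_{N_m,a_m}$, $1\le m\le d$, such that:
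\begin{enumerate}
\item $\sum_{m=0}^dV_mf=\ind[f=T]$ for all $f\in\{T\}\cup\F_d$.
\item For $m\ge1$, the function $T(\cdot,a_m)$ ignores some coordinate $j_m^*\in N_m$.
\end{enumerate}
\end{lemma}

We draw the ordering uniformly at random and estimate each piece with its own bandwidths. For $0\le u<d$ and $0\le m\le d$, let
\[
r_u=\frac{d-u}{k-u},\qquad p_m=\prod_{u<m}r_u,\qquad\gamma_m=\prod_{u<m}2r_u^{1-u/k}.
\]
Here $p_m$ is the probability that $N_m$ lies in a given set of size $d$. Fix $B\in(0,1]$ and put $B_m=2^{-m}\gamma_mB$. At level $m$, coordinate $j_i$ receives the bandwidth
\begin{equation}\label{eq:band}
\big(B_m/p_{\min(i-1,m)}\big)^{1/s}.
\end{equation}
These bandwidths increase along the ordering up to $H_m=(B_m/p_m)^{1/s}$. The idea is that a late coordinate contributes to the bias only through types that consult almost all earlier ones, and such types are rare. For $m\ge1$ we make one exception and shrink the bandwidth of $j_m^*$ to $H_mp_m^{1/\min(s,1)}$, which is at most the smallest value in \eqref{eq:band}. Call the resulting vector $h^{(m)}$. Levels with $H_m>1$ are dropped.

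Choose $\beta_1,\dots,\beta_q$ with $\sum_l\beta_l(l/q)^a=\ind[a=0]$ for $a=0,\dots,\ell$. Let $Q_{z,h}=\{x:0<(2z_j-1)x_j<h_j\text{ for all }j\}$, and write $V_mf=\sum_zw_m(z)f(z)$. Our kernel is
\[
K=\E_{\rm order}\sum_{m:\,H_m\le1}\ \sum_zw_m(z)K_{z,h^{(m)}},
\qquad\text{where}\qquad
K_{z,h}=\sum_{l=1}^q\beta_l\,\frac{\ind_{Q_{z,lh/q}}}{U(Q_{z,lh/q})}.
\]

\begin{lemma}\label{lem:kernel}
Let $T$ be read-once, let $d=0$ or $k/4\le d<k$, and put $\Gamma=\sum_{m=0}^d(m+1)^{2\ell+1}\gamma_m$. There is a constant $C_0$ such that $\int K^2\,dU\le(C_0/B)^{k/s}$. Moreover, for all $f\in\{T\}\cup\F_d$ and all $\mu$,
\[
\Big|\int Kf\mu\,dU-\ind[f=T]\,\mu(0)\Big|\le CB\,\Gamma\,\|\mu\|_s.
\]
\end{lemma}

\begin{lemma}\label{lem:gamma}
For $1\le d<k$ and $m\le d$, one has $\gamma_m\le(2d/k)^m$ and $\gamma_m\le2\exp(50\max(\Delta,0)^2/k)$.
\end{lemma}

Take $B=C_0\eps_n$. If this exceeds one, the estimate $0$ already has risk at most $C_0\eps_n$. Otherwise, put
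\[
\hat A=\frac1n\sum_{i=1}^nY_iK(X_i),\qquad\hat J=\frac1n\sum_{i=1}^nD_iK(X_i).
\]
Let $\hat\tau$ be $\hat A/\hat J$ truncated to $[-1,1]$, with $\hat\tau=0$ if $\hat J\le0$. Both averages have variance at most $M\eps_n^{-k/s}/n=M\eps_n^2$. With $\pi_f=\Pr(F=f)$, their means are
\[
\E\hat A=\sum_f\pi_f\int K\varphi\,\big(\mu_{f,0}+f(\mu_{f,1}-\mu_{f,0})\big)\,dU,
\qquad
\E\hat J=\sum_f\pi_f\int Kf\varphi\,dU.
\]
Let $J=\pi_T\varphi(0)\ge\pi/M$. Apply Lemma \ref{lem:kernel} to each term, using the type $1$ for $\varphi\mu_{f,0}$. This gives
\[
\E|\hat A-\tau J|+\E|\hat J-J|\le C\,\Gamma\eps_n.
\]
Distinguishing whether $|\hat J-J|\le J/2$ shows that $|\hat\tau-\tau|\le4(|\hat A-\tau J|+|\hat J-J|)/J$. Hence $\risk_n(T,d)\le C\,\Gamma\eps_n$.

The risk increases with $d$, so we may raise any smaller $d$ to $\lceil k/4\rceil$. This value is at most $k/2$, and it is at most $3k/8$ when $k\ge6$. For $k\le5$, the sum $\Gamma$ is bounded by a constant. Lemma \ref{lem:gamma} and Proposition \ref{prop:bench} now yield the following.

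\begin{theorem}\label{thm:upper}
Let $T$ be a read-once rule on $k\ge2$ scores, let $0\le d<k$, and let $n\ge1$.
\begin{enumerate}
\item If $d\le(\frac12-\eta)k$ with $\eta>0$, then $c\,\eps_n\le\risk_n(T,d)\le C_\eta\,\eps_n$, where $C_\eta$ depends only on $(s,M,\pi,\eta)$.
\item In all cases, $\risk_n(T,d)\le Ck^{2\lceil s\rceil}\exp\big(50\max(\Delta,0)^2/k\big)\,\eps_n$.
\end{enumerate}
\end{theorem}

For $d=0$ only $V_0$ is present, and its analysis does not use the random ordering. A single pair of adjacent orthants then attains the order $\eps_n$. Together with Proposition \ref{prop:bench}, this limits two refinements proposed by \citet{schwarz2025}. Pooling directions of approach and removing known alwaystakers and nevertakers can improve the worst-case risk by at most a factor depending on $(s,M,\pi)$, however many scores there are.

\subsection{The Threshold}
The two theorems are easiest to compare through the sample size $n^*(\delta)=\min\{n:\risk_n(T,d)\le\delta\}$.

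\begin{corollary}
Let $T$ be the AND or the OR of $k$ indicators. There is a $\delta_0>0$, depending only on $(s,M,\pi)$, such that for fixed $\delta\in(0,\delta_0)$ and $\eta\in(0,\frac12)$, as $k\to\infty$,
\[
\log n^*(\delta)=
\begin{cases}
\Theta(k)&\text{if }d\le(\frac12-\eta)k,\\
\Theta(k^2)&\text{if }(\frac12+\eta)k\le d<k.
\end{cases}
\]
\end{corollary}
\begin{proof}
Note that $\log n=(2+k/s)\log(1/\eps_n)$. Take $\delta_0$ to be half the smaller of the leading constants in Proposition \ref{prop:bench} and Theorem \ref{thm:lower}. In the first case, Theorem \ref{thm:upper} shows that $\eps_n\le1/2$ is necessary and $\eps_n\le\delta/C_\eta$ is sufficient. In the second case, $G\ge\eta^2k/\log(1/\eta)$, so Theorem \ref{thm:lower} applies for large $k$ and requires $\eps_n\le e^{-cG}$. By Theorem \ref{thm:upper}, $\eps_n\le\delta e^{-Ck}$ is sufficient.
\end{proof}

The transition is narrow. For these two rules, $\sup_n\risk_n(T,d)/\eps_n$ is at most polynomial in $k$ if $\Delta\le\sqrt{k\log k}$. It grows faster than every polynomial if $\Delta/(\sqrt k\log k)\to\infty$.

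\section{Conclusion}
Under Assumptions \ref{as:types} and \ref{as:smooth}, the exclusion of indecisive units in \citet{schwarz2025} can be weakened substantially for read-once rules. Noncompliers may apply any rules to a fixed fraction of the criteria below one half, and the minimax risk changes by a constant only. For AND-rules and OR-rules, any fixed fraction above one half has a cost exponential in the number of criteria, even under monotonicity. This boundary cannot be seen from identification alone.

The results have limits. They describe growth in $k$, so for a design with two scores they determine the risk only up to constants. The estimator averages over all orderings and is meant to show attainability. Above the threshold, the exponents in our two bounds differ by a factor of order $\log(k/\Delta)$, which is bounded when $d\ge(\frac12+\eta)k$. The lower bound concerns AND and OR, and other read-once rules may tolerate more. It also uses general tolerance rules, and we do not claim it for operators who only follow subrules of $T$.

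\appendix
\section{Proofs}
Fix a smooth function $\theta:\Rn\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

\subsection{Lower bounds}
\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $\psi(x)=\theta(\sum_jx_j^2/k)$. On the support of $\psi$, the first two derivatives of $\sum_jx_j^2/k$ have norm at most $2$. Hence $|\psi|_q\le C$. Moreover $\psi(0)=1$ and $\psi^2\le e^{k/2}\prod_je^{-x_j^2/2}$. Since $g^2\le e^{(\Lambda-ky)/2}$,
\begin{equation}\label{eq:volume}
\int_{\Rn^k}\psi^2g^2\,dx\le e^{-ky/2}e^{k/2}\Big(\int_\Rn e^{-t^2/2}\max\{1,|t|^{-1/2}\}\,dt\Big)^k\le C^ke^{-ky/2}.
\end{equation}

Give the compliers the share $\pi_T=\pi$, give each $f\in\mathcal G\setminus\{1\}$ the share $\pi_f=(1-\pi)|e_f|_q/(2W)$, and give the remainder to the alwaystakers. Then $\pi_1\ge(1-\pi)/2$, and $\pi_f\ge(1-\pi)|e_f|_q/(2W)$ for all $f\in\mathcal G$. For $H\in(0,1]$ and $b=c_1H^s/W$, put
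\[
\delta_T(x)=b\,\psi(x/H),\qquad\delta_f(x)=-\frac{\pi b}{\pi_f}(e_f\psi)(x/H),
\]
with $\delta_f=0$ if $\pi_f=0$. By \eqref{eq:scale}, all these functions have $\|\cdot\|_s\le1/4$ if $c_1$ is a small enough constant.

Define two populations $P_\pm$ as follows. The score is uniform and independent of the type. Given $X=x$ and $F=f$, the outcomes $Y(0)$ and $Y(1)$ are Bernoulli with means $\frac12$ and $\frac12\pm\delta_f(x)$. Both populations satisfy the assumptions, and $\tau=\pm b$.

Put $p=\sum_f\pi_ff\ge(1-\pi)/2$ and $\zeta=\sum_f\pi_ff\delta_f$, where the sums include $T$. Then $|\zeta|\le p/4$. Because all types are invariant under dilation, $\zeta(x)=\pi b\,(\psi g)(x/H)$. Given $X=x$, the events $\{D=1,Y=1\}$ and $\{D=1,Y=0\}$ have probabilities $p/2\pm\zeta$ and $p/2\mp\zeta$. On $\{D=0\}$ the two laws agree. By \eqref{eq:volume}, the laws of one observation therefore satisfy
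\[
\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le32\int\frac{\zeta^2}{p}\,dU\le C^kH^{2s+k}e^{-ky/2}.
\]
If all $e_f$ are zero and the types are observed, only the compliers contribute. The $\chi^2$-divergence is then at most $32\pi\int T\delta_T^2\,dU=(32/\pi)\int\zeta^2\,dU$, and the same bound holds.

Choose $H=c_2\min\{1,(e^{ky/2}/n)^{1/(2s+k)}\}$ with a small constant $c_2$. Then $n\,\mathrm{KL}(P_+,P_-)\le1/2$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Every estimator thus satisfies $\E_+|\hat\tau-b|+\E_-|\hat\tau+b|\ge b$, so the risk is at least $b/2$. Finally, $H^s\ge c_2^s\min\{1,e^{sy/(4s+2)}\eps_n\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
\emph{Construction.} For $1\le i\le L$, let $y_i=2^{i-1}y$ and $\lambda_i=e^{-y_i}$. Then $\lambda_1\le1/k$ and $\lambda_{i+1}=\lambda_i^2\le\lambda_i/2$. Fix $x$ and let $A_0=[k]$. Independently for all $i\ge1$ and $j$, put $j$ into $A_i$ with probability $\theta(x_j/\lambda_i)$. Almost surely $A_0\supset A_1\supset\dots\supset A_L$, and $|x_j|<\lambda_i$ for $j\in A_i$, $i\ge1$.

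Draw an independent, uniformly random set $S\subset[k]$. Define excesses and thresholds by
\[
E_i=|S\cap A_i|-\tfrac12|A_i|,\qquad t_0=\Delta,\qquad t_i=t_{i-1}-\sqrt{q\,y_i|A_{i-1}|}.
\]
Let $\iota$ be the first $i\in\{0,\dots,L\}$ with $E_i\le t_i$, and let $\iota=\infty$ if there is none. Note that $\iota=0$ if and only if $|S|\le d$. If $\iota=i<\infty$, draw $\hat R$ uniformly among the sets of size at most $d$ that agree with $S$ on $A_i$. In particular, $\hat R=S$ if $\iota=0$.

At least half of the $2^{k-|A_i|}$ sets that agree with $S$ on $A_i$ are eligible. Indeed, adding at most $(k-|A_i|)/2$ elements outside $A_i$ gives a size of at most $k/2+E_i\le k/2+t_i\le d$. Now put
\[
c_R(x)=\E\big(\ind[\iota<\infty,\hat R=R]\,\chi_{S\triangle R}(x)\big).
\]
Then $\sum_Rc_R\chi_R=\E(\ind[\iota<\infty]\chi_S)$. Since $T=\E\chi_S$, we obtain $|g(x)|\le\Pr(\iota=\infty)\le1$.

\emph{Exactness.} Suppose that $\Lambda(x)\le ky$. For $i\ge1$, every $j\in A_i$ has $\log(1/|x_j|)>y_i$. Hence $|A_L|\le\Lambda(x)/y_L\le2^{1-L}k$, and so $E_L\le2^{-L}k\le\Delta/2$. As the $y_i$ double, each $j$ satisfies $\sum_{i\ge1:\,j\in A_i}y_i\le2\max\{0,\log(1/|x_j|)\}$. Therefore
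\[
\sum_{i=1}^Ly_i|A_{i-1}|=ky+2\sum_{i=1}^{L-1}y_i|A_i|\le ky+4\Lambda(x)\le5ky.
\]
By the Cauchy--Schwarz inequality, $\Delta-t_L\le\sqrt{5qLky}=\Delta/2$. Thus $E_L\le t_L$, so $\iota<\infty$ almost surely and $g(x)=0$.

\emph{Smoothness.} Write $c_R=2^{-k}+\sum_{i=1}^Lc_{R,i}$ according to the value of $\iota$. Fix $i\ge1$ and a nested chain $\mathbf A=(A_1,\dots,A_i)$. The event $\iota=i$ implies $E_{i-1}-E_i>\sqrt{q\,y_i|A_{i-1}|}$. The left side is a sum of at most $|A_{i-1}|$ centered fair bits, and it is independent of $S\cap A_i$. By the inequality of \citet{hoeffding1963}, the event has probability at most $e^{-2qy_i}=\lambda_i^{2q}$ given $S\cap A_i$. Consequently
\begin{equation}\label{eq:load}
\Pr(\iota=i,\hat R=R\mid\mathbf A)\le2^{-|A_i|}\cdot\lambda_i^{2q}\cdot2\cdot2^{-(k-|A_i|)}=2^{1-k}\lambda_i^{2q}.
\end{equation}
We can write
\[
c_{R,i}(x)=\sum_{\mathbf A\text{ nested}}\ \sum_{S'}\Pr(S=S',\iota=i,\hat R=R\mid\mathbf A)\ \Pr\nolimits_x(\mathbf A)\,\chi_{S'\triangle R}(x).
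\]
The conditional probabilities do not depend on $x$, and they vanish unless $S'\triangle R$ is disjoint from $A_i$. In that case $\Pr_x(\mathbf A)\chi_{S'\triangle R}(x)$ is a product of $ki$ factors, one for each coordinate $j$ and level $l\le i$. Each factor has one of the forms
\[
\theta(x_j/\lambda_l),\qquad1-\theta(x_j/\lambda_l),\qquad\sigma_j\cdot\big(1-\theta(x_j/\lambda_i)\big).
\]
All three are smooth, the last because $1-\theta$ vanishes near zero. Their derivatives of order $a\le q$ are bounded by $C\lambda_i^{-a}$.

Differentiate $a\le q$ times along directions of norm at most one. There are $(ki)^a$ ways to distribute the derivatives over the factors. For each of them, bound the differentiated factors by $C\lambda_i^{-a}$ in total and the others by their absolute values, which do not depend on $S'$. Sum over $S'$ using \eqref{eq:load}. Then sum over all tuples $\mathbf A$, nested or not. The two alternatives $\theta$ and $1-\theta$ of an undifferentiated factor add up to one, and the differentiated factors contribute at most $2^a$ choices. Hence
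\[
|c_{R,i}|_q\le C\,(ki/\lambda_i)^q\,2^{-k}\lambda_i^{2q}=C\,2^{-k}(ki\lambda_i)^q.
\]
Since $k\lambda_i\le k^{1-2^{i-1}}\le2^{1-2^{i-1}}$, the sum over $i$ is at most $C2^{-k}$.
\end{proof}

\subsection{Effect estimation}
\begin{proof}[Proof of Lemma \ref{lem:tele}]
Consider a read-once formula with at least two variables. The literal of any variable $z_j$ enters a gate whose other input is a subformula $T'$. One value of $z_j$, which we call neutral, replaces the gate by $T'$. It leaves a read-once formula in all remaining variables. The other value makes the gate constant, so the result ignores the variables of $T'$.

Set $j_k,j_{k-1},\dots,j_2$ successively to their neutral values $v_k,\dots,v_2$. Let $v_{>m}=(v_{m+1},\dots,v_k)$. For $m\ge1$, let $a_m$ be $v_{>m}$ with its first entry flipped. Then $T(\cdot,a_m)$ ignores a coordinate in $N_m$, which is the second claim. By definition,
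\[
\partial_{N_{m+1},v_{>m+1}}=(2v_{m+1}-1)\big(\partial_{N_m,v_{>m}}-\partial_{N_m,a_m}\big).
\]
Put $\kappa_m=\partial_{N_m,v_{>m}}T$. Then $\kappa_1=\pm1$, because $T(\cdot,v_{>1})$ is a literal. Since $\partial_{N_m,a_m}T=0$, we get $\kappa_{m+1}=(2v_{m+1}-1)\kappa_m$. Let $a_0=v_{>1}$, $V_0=\kappa_1\partial_{N_1,a_0}$ and $V_m=-\kappa_m\partial_{N_m,a_m}$. The display telescopes to
\[
\sum_{m=0}^dV_m=\kappa_{d+1}\,\partial_{N_{d+1},v_{>d+1}}.
\]
The right side equals one on $T$ and vanishes on $\F_d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
\emph{Norm.} The factor $r_u$, $u<m$, occurs in $p_{\min(i-1,m)}$ for exactly $k-1-u$ values of $i$. The product of the $k$ bandwidths \eqref{eq:band}, raised to the power $s$, is therefore
\[
B^k\prod_{u<m}r_u^{k-u}\Big/\prod_{u<m}r_u^{k-1-u}=B^kp_m.
\]
Shrinking the bandwidth of $j_m^*$ multiplies the product by at least $p_m^{1/\min(s,1)}$. As $p_m\ge p_d=\binom kd^{-1}\ge2^{-k}$, we obtain $\prod_jh_j^{(m)}\ge c^kB^{k/s}$. Moreover,
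\[
\int K_{z,h}^2\,dU\le C(2q)^k\Big/\prod_jh_j.
\]
For each ordering there are at most $2^k$ nonzero weights $w_m(z)$, all equal to $\pm1$. The triangle inequality gives the first claim.

\emph{Reduction of the bias.} Assume $\|\mu\|_s\le1$, and let $\xi(x)=\sum_l\beta_l\mu(lx/q)-\mu(0)$. Then $\|\xi\|_s\le C$, and the derivatives of $\xi$ of orders $0,\dots,\ell$ vanish at the origin. Thus $\|\nabla^a\xi(x)\|\le C\|x\|^{s-a}$ for $a\le\ell$. For $\|x\|\le H\le1$, this has three consequences:
\begin{enumerate}
\item[(a)] $|\xi(x)|\le CH^s$.
\item[(b)] If $|x_j|\le h$, flipping the sign of $x_j$ changes $\xi$ by at most $Ch^{\min(s,1)}H^{s-\min(s,1)}$.
\item[(c)] If $q$ coordinates of $x$ are at most $h$ in absolute value, the alternating sum of $\xi$ over their $2^q$ sign patterns is at most $Ch^s$ in absolute value.
\end{enumerate}
For (c), write the sum as an integral over $\ell$ of these coordinates of an increment of the corresponding mixed derivative. It is then bounded by $C(2h)^\ell(2h)^{s-\ell}$.

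Let $\omega$ be uniform on $(0,1)^k$, and at level $m$ put $x_z=((2z_j-1)h_j^{(m)}\omega_j)_j$. Then
\[
\int K_{z,h^{(m)}}f\mu\,dU=f(z)\big(\mu(0)+\E_\omega\xi(x_z)\big).
\]
By Lemma \ref{lem:tele}, the quantity to be bounded equals
\[
\sum_{m:\,H_m\le1}\E\,Z_m\ -\ \mu(0)\sum_{m:\,H_m>1}\E\,V_mf,
\qquad\text{where}\qquad Z_m=\sum_zw_m(z)f(z)\xi(x_z).
\]
It suffices to bound the term of level $m$ by $C(m+1)^{2\ell+1}2^mB_m$, because $2^mB_m=\gamma_mB$. Level $0$ is never dropped, and (a) gives $|Z_0|\le CB$. From now on let $m\ge1$, so that $d\ge k/4$.

\emph{Compliers.} If level $m$ is dropped, we use $V_mT=0$. Otherwise, pair the points $z$ that differ only in coordinate $j_m^*$. The two points of a pair have opposite weights and the same value of $T$. By (b), $|Z_m|\le C2^mH_m^sp_m=C2^mB_m$.

\emph{Noncompliers.} Let $f$ depend only on coordinates in a set $S$ with $|S|=d$. Then $V_mf=0$ unless $N_m\subset S$. For a dropped level this gives $|\E V_mf|\le2^mp_m<2^mB_m$.

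For a retained level, let $I$ be the position of the $q$-th coordinate of the ordering that lies outside $S$. Put $I=m+1$ if $N_m$ contains fewer than $q$ such coordinates. If $I\le m$, group the points $z$ into subcubes spanned by these $q$ coordinates. The type $f$ is constant on each subcube, and the $q$ bandwidths are at most $(B_m/p_{I-1})^{1/s}$, so (c) applies. If $I=m+1$, use (a). In both cases $|Z_m|\le C2^mB_m/p_{I-1}$, whence
\[
\E|Z_m|\le C2^mB_m\sum_{i=0}^m\frac{\Pr(I>i)}{p_i}.
\]
If $I>i$, at most $\ell$ of the first $i$ coordinates lie outside $S$. A union bound gives $\Pr(I>i)\le m^\ell p_{\max(i-\ell,0)}$. For $u<m\le d$ we have $(u+1)(d-u)\ge d$, and so $1/r_u\le(u+1)k/d\le4m$. Hence $p_{\max(i-\ell,0)}\le(4m)^\ell p_i$, and the last sum is at most $C(m+1)^{2\ell+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gamma}]
Let $\rho=d/k$, and for $0\le v<\rho$ put
\[
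\phi(v)=\frac{1-v}{\rho-v}\ge\frac1\rho,\qquad\Phi(v)=(1-v)\log\phi(v).
\]
Then $r_u^{1-u/k}=e^{-\Phi(u/k)}$ and $\Phi'=\phi-1-\log\phi\ge0$. As $\Phi(0)=\log(1/\rho)$, the first bound follows. If $\rho>3/4$, then $\Delta>k/4$ and $\gamma_m\le2^k\le e^{16\Delta^2/k}$. If $\rho\le3/4$, then $\Phi'\ge\frac13-\log\frac43>\frac1{25}$. Using $2\rho=1+2\Delta/k$, we obtain
\[
\log\gamma_m\le\frac{2m\max(\Delta,0)}{k}-\frac{m(m-1)}{50k}\le\frac{50\max(\Delta,0)^2}{k}+\frac1{50}.\qedhere
\]
\end{proof}

\end{document}
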